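# Density estimation with few minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an unknown density in a model $\mathcal F$ whose Yatracos class has Vapnik-Chervonenkis dimension at most $V$. From $n$ observations, the minimum distance estimate achieves an expected $L_1$ error $\mathrm O(\sqrt{V/n})$, but its criterion is itself a supremum over pairs of members of $\mathcal F$. We study estimates that use the model only to minimize $r$ criteria over it, each chosen freely from the data and the earlier minimizers. For densities on $[0,1]$ with values in $[1/2,2]$, fixed $r$, and $Cr\log(2r)\le V\le\sqrt n$, the best error in the worst case over models has order $\sqrt{V\log^{(r)}n/n}$, where $\log^{(r)}$ is the $r$-fold logarithm. To guarantee $\mathrm O(\sqrt{V/n})$ for all $V$, $(1+\mathrm o(1))\log^*n$ minimizations are necessary and sufficient. The upper bound comes from a clipped likelihood. With one more minimization, it extends to densities on $\mathbb R^d$ under a logarithmic moment condition. We also show that the projection of a histogram can miss the rate $\mathrm O(1/\sqrt n)$ at a fixed density in a fixed weakly closed model with finite $V$. For general models, this answers a question of Biau, Cadre, Devroye and Györfi in the negative.

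AMS Classification: 62G07, 62C20.

Key words and phrases: Density estimation, minimum distance estimate, maximum likelihood, minimax lower bound, oracle complexity, Vapnik-Chervonenkis dimension.

# 1 Introduction

Let $\mathcal F$ be a model, that is, a set of densities on $\mathbb R^d$, and let $V(\mathcal F)$ be the Vapnik-Chervonenkis dimension of its Yatracos class

$$\mathcal A=\big\{\{x:g(x)\ge g'(x)\}:g,g'\in\mathcal F\big\}.$$

We observe an i.i.d. sample $X_1,\dots,X_n$ from an unknown $f\in\mathcal F$, with empirical measure $\mu_n$, and we know an upper bound $V\ge1$ on $V(\mathcal F)$. The minimum distance estimate of Yatracos [17] minimizes $\sup_{A\in\mathcal A}|\int_Ag-\mu_n(A)|$ over $\mathcal F$. Its expected $L_1$ error is $\mathrm O(\sqrt{V/n})$ (Devroye and Lugosi [9]). Biau, Cadre, Devroye and Györfi [5] combined it with a strongly consistent choice among nested models. Their selection step needs only the simpler criterion

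$$\sum_{A\in\mathcal P_n}\left|\int_Ag-\mu_n(A)\right|,\tag{1}$$

where $\mathcal P_n$ is a cubic partition. In their Remark 2 they ask whether this criterion can also produce the final estimate, so that the Yatracos class is no longer needed.

What makes (1) simple is that its value at $g$ can be found without looking at the rest of the model. The likelihood has the same property, and so does the distance, in any fixed metric, from $g$ to any nonparametric estimate. We consider all such criteria at once, and allow several to be used in turn.

An *$r$-step estimate* works as follows. At step $j=1,\dots,r$ it forms a real-valued criterion $S_j$ on densities and receives a minimizer $\hat g_j$ of $S_j$ over $\mathcal F$. The criterion may depend on $V$, the whole sample, independent randomness and $\hat g_1,\dots,\hat g_{j-1}$, but not otherwise on $\mathcal F$. The output is any density computed from the same information and $\hat g_r$. It need not belong to $\mathcal F$.

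Consider finite models on $[0,1]$ whose members take values in $[1/2,2]$, and define

$$\mathcal R_r(n,V)=\inf_{r\text{-step }\hat f_n}\ \sup_{\mathcal F:\,V(\mathcal F)\le V}\ \sup_{f\in\mathcal F}\ \mathbf E\left\{\int|\hat f_n-f|\right\}.$$

Put $\log^{(1)}x=\max(1,\log x)$ and $\log^{(j+1)}x=\log^{(1)}(\log^{(j)}x)$, and let $\log^*x$ be the least $j\ge1$ with $\log^{(j)}x=1$. Our main result is that, for each fixed $r$ and all large $n$,

$$\mathcal R_r(n,V)\asymp\sqrt{\frac{V\log^{(r)}n}{n}}\qquad\text{uniformly in }Cr\log(2r)\le V\le\sqrt n.\tag{2}$$

Here and below, $C$ is a universal constant that may change from line to line. Thus no single criterion can replace the Yatracos class on all models, and neither can any fixed number of criteria. On the other hand, $\log^*n$ criteria can. For $r=1$, the rate (2) is attained by maximum likelihood.

The general-purpose estimates of Baraud, Birgé and Sart [4], Baraud [3] and Compton and Li [8] all compare pairs of members of the model, as that of Yatracos does. The negative results for densities that we know of concern particular criteria. Birgé and Massart [6] show that minimum contrast estimates can be suboptimal on classes of large entropy. Aiyer, Mansour, Moran and Shao [2] show that the likelihood can misrank two candidates in total variation. Our lower bound holds for every criterion, on correctly specified models of bounded dimension.

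The closest analogue of (2) comes from noiseless pattern recognition. There, Simon [14] obtained iterated logarithms in upper bounds by voting over several empirical risk minimizers, and Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1] proved that three minimizers already give the optimal expected error. By (2), no such collapse occurs for densities. Lower bounds for access through a minimization oracle also appear in multicalibration (Okoroafor [13]).

Section 2 describes an estimate that attains (2) and applies it to model selection. Section 3 states the lower bounds. The theorems are proved in section 4.

# 2 Clipped likelihood estimate

In this section the densities live on a Borel set $\mathcal X\subset\mathbb R^d$, and $\mathcal F$ may be infinite, with the usual measurability conventions. Any minimizer up to an additive error $1/n$ will do.

For a positive integrable function $q$, the *pilot*, and a number $s>0$, the *width*, define

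$$[g]_{q,s}=\min\big\{\max(g,e^{-s}q),\,e^sq\big\}.$$

A *clipped step* with observations $Y_1,\dots,Y_m$ finds a minimizer $\hat g$ over $\mathcal F$ of

$$S(g)=\int[g]_{q,s}-\frac1m\sum_{i=1}^m\log[g]_{q,s}(Y_i)\tag{3}$$

and returns $[\hat g]_{q,s}$. A narrow band leaves little room for overfitting, and a good pilot permits a narrow band. We therefore iterate with shrinking widths.

Let $\ell_j=\log^{(j)}(n/V)$ and $1\le r\le\log^*(n/V)$. Take disjoint subsamples of sizes

$$n_j=\lfloor n/(4\ell_j)\rfloor\quad(j<r),\qquad n_r=\lfloor n/2\rfloor,$$

and widths

$$s_1=1,\qquad s_j=\ell_{j-1}^3\sqrt{V/n}\quad(j\ge2).$$

Starting from a pilot $q_0$, let $q_j$ be the result of the clipped step with pilot $q_{j-1}$, width $s_j$ and the $j$-th subsample. The estimate is $\hat f_n=q_r/\int q_r$.

**Theorem 1.** *Let $n\ge9$, $1\le V\le n$, $V(\mathcal F)\le V$, $f\in\mathcal F$ and $1\le r\le\log^*(n/V)$.*

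*(i) If $q_0$ is nonrandom and $e^{-1}q_0\le f\le e\,q_0$, then*

$$\mathbf E\left\{\int|\hat f_n-f|\right\}\le C\sqrt{\frac{V\log^{(r)}(n/V)}{n}}.$$

*(ii) Let $q_*$ be any positive density. If $q_0$ is the result of a preliminary clipped step with pilot $q_*$, width $(n/V)^{1/4}$ and $n$ further observations, then*

$$\mathbf E\left\{\int|\hat f_n-f|\right\}\le C\left(\sqrt{\log^{(r)}(n/V)}+\int f\log_+^2\frac f{q_*}\right)\sqrt{\frac Vn}.$$

For $r=\log^*(n/V)$ the logarithmic factor equals one. An estimate inside $\mathcal F$ costs one more step, since the $L_1$ projection of $\hat f_n$ on $\mathcal F$ has error at most $2\int|\hat f_n-f|+1/n$.

The conditions of Theorem 1 on size and tails concern only $f$, so the likelihood may be unbounded over the model. With $q_*(x)$ proportional to $(1+\|x\|)^{-d-1}$, the integral in (ii) is finite for every bounded density with a finite first moment. This includes all finite Gaussian mixtures.

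Now let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be weakly closed models whose union contains $f$, and let $k^*$ be the least $k$ with $f\in\mathcal F_k$. From $2n$ observations and minima of criterion (1), Theorem 1 of [5] provides an estimate $\hat k_n$ such that, for all large $n$,

$$\mathbf P\{\hat k_n\ne k^*\}\le\exp(-\kappa n^{d\delta}).\tag{4}$$

Here $n^{-\delta}$ is the bin width, $0<\delta<1/d$, and $\kappa>0$ does not depend on $n$.

**Corollary 1.** *In this setting, suppose that $V(\mathcal F_{k^*})$ and $\int f\log_+^2(f/q_*)$ are finite. Once $\hat k_n$ is known, at most $\log^*n+1$ clipped steps and one $L_1$ projection give a member of $\mathcal F_{\hat k_n}$ with expected $L_1$ error $\mathrm O(1/\sqrt n)$.*

*Proof.* Apply part (ii) to $\mathcal F_{\hat k_n}$, with $V$ equal to $V(\mathcal F_{\hat k_n})$ truncated to $[1,n]$ and $r=\log^*(n/V)$, and project. If $\hat k_n=\infty$, return any member of the union. The error exceeds that of the same procedure on $\mathcal F_{k^*}$ by at most $2\cdot\mathbf 1_{\{\hat k_n\ne k^*\}}$. Now use (4). ■

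# 3 Number of minimizations

On the models that define $\mathcal R_r(n,V)$, part (i) of Theorem 1 applies with $q_0=1$. The next result shows that no other choice of criteria improves the rate.

**Theorem 2.** *There is a universal constant $C$ such that, whenever $r\ge1$, $\log^{(r)}n\ge(2r)^C$ and $Cr\log(2r)\le V\le\sqrt n$,*

$$\mathcal R_r(n,V)\ge(2r)^{-C}\sqrt{\frac{V\log^{(r)}n}{n}}.$$

Theorems 1 and 2 give (2). With $q_0=1$ and $s_1=1$, the first step clips no member of these models, so it is ordinary maximum likelihood.

**Corollary 2.** *Let $C_0$ be any sufficiently large constant, and let $r_n$ be the least $r$ such that $\mathcal R_r(n,V)\le C_0\sqrt{V/n}$ for all $V\ge1$. Then $r_n/\log^*n\to1$.*

*Proof.* Theorem 1 gives $r_n\le\log^*n$, the case $V>n$ being trivial. Fix $\delta\in(0,1)$ and let $r=\lfloor(1-\delta)\log^*n\rfloor$. Then $\log^{(r)}n$ exceeds a tower of exponentials of height $\lfloor\delta\log^*n\rfloor-2$, so it grows faster than every power of $r$. Theorem 2 with $V=\lceil Cr\log(2r)\rceil$ shows that $r_n>r$ for large $n$. ■

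The models in Theorem 2 change with $n$, whereas [5] deals with a fixed model and a fixed density. The obstruction persists in that setting. Call a criterion *continuous* if it is continuous in the supremum norm on the densities on $[0,1]$ with values in $[1/2,2]$. Break ties lexicographically, by the values of the distribution function along a fixed enumeration of the rationals. A continuous criterion then selects a well-defined member of every compact model of such densities.

**Theorem 3.** *Fix $r\ge1$, $V\ge Cr\log(2r)$ and positive numbers $a_n\to0$. For every sequence $(\hat f_n)$ of $r$-step estimates with continuous criteria, there exist a model $\mathcal F$ with $V(\mathcal F)\le V$ and a density $f\in\mathcal F$ such that*

$$\limsup_{n\to\infty}\frac{\mathbf E\{\int|\hat f_n-f|\}}{a_n\sqrt{\log^{(r)}n/n}}=\infty.$$

*The model consists of densities on $[0,1]$ with values in $[1/2,2]$. It is compact in the supremum norm, and hence weakly closed.*

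Criterion (1) is continuous for every partition, including one chosen from the data. Take $r=1$ and $\mathcal F_k=\mathcal F$ for all $k$. It follows that no rule for choosing the bin width from the data makes the projection converge at the rate $\mathrm O(1/\sqrt n)$ under the hypotheses of [5] alone.

**Remark 1.** In the lower bound, the true density is surrounded by decoys. A decoy is a noisy copy of the truth, redrawn on a few blocks of a random partition. Some choices of blocks happen to fit the data well enough to make up for the noise. The relation between truth and decoy can then be realized along all edges of a tournament with many cycles, and no criterion can respect a cycle. The truth and each decoy carry a smaller copy of this construction, and one minimization removes one layer.

The edge-by-edge realization of a tournament is inspired by McGarvey's construction of voting paradoxes [11]. The induction is a round elimination argument in the sense of Miltersen, Nisan, Safra and Wigderson [12]. On the side of the upper bound, the clipping of likelihood ratios goes back to Huber [10]. ■

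**Remark 2.** We count minimizations rather than running time, and we assume throughout that $f\in\mathcal F$. Methods that inspect the model in other ways, through nets or derivatives for instance, are not $r$-step estimates. The lower bounds concern the worst model, and do not decide how (1) behaves on a specific family such as Gaussian mixtures. Finally, the dimension in Theorem 2 grows with $r$. We do not know whether a number of steps depending only on $V$ can give the rate $\mathrm O(1/\sqrt n)$. ■

# 4 Proofs

## 4.1 Proof of Theorem 1

For positive integrable functions $a$ and $b$, put

$$D(a,b)=\int\left(b-a-a\log\frac ba\right).$$

The integrand is nonnegative.

**Lemma 1.** *For $s>0$,*

$$\int\big|a-[a]_{b,s}\big|\le\frac{D(a,b)}s\qquad\text{and}\qquad\int|a-b|\le D(a,b)+2\sqrt{D(a,b)\int a}.$$

*Proof.* Let $c=[a]_{b,s}$. Expanding the definition gives

$$D(a,b)=D(a,c)+D(c,b)+\int(c-a)\log\frac bc,$$

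and the last integrand equals $s|a-c|$. This proves the first bound. The inequality $\log x\le2(\sqrt x-1)$ yields $\int(\sqrt a-\sqrt b)^2\le D(a,b)$. The second bound then follows from $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt a\,|\sqrt a-\sqrt b|$ and the Cauchy-Schwarz inequality. ■

**Lemma 2.** *A clipped step with a fixed pilot $q$, width $s$ and $m\le n$ observations from $f\in\mathcal F$ satisfies*

$$\mathbf E\,D\big([f]_{q,s},[\hat g]_{q,s}\big)\le Cz_*,\qquad\text{where }z_*=(1+s)\frac Vm\log^{(1)}\frac{ms^2}V.$$

*Proof.* Drop the subscripts $q,s$. Let $\mu$ be the law with density $f$, and $\mu_m$ the empirical measure of the $m$ observations. Put $y_g=\log([g]/[f])$, so that $|y_g|\le2s$, and define

$$\mathcal E(g)=\int\big([g]-[f]-fy_g\big)=D([f],[g])+\int\big|f-[f]\big|\,|y_g|.$$

The second equality holds because $y_g\le0$ where $f>[f]$, and $y_g\ge0$ where $f<[f]$. The elementary inequality $y^2\le(2+|y|)(e^y-1-y)$ gives

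$$\int fy_g^2\le\int[f]y_g^2+2s\int\big|f-[f]\big|\,|y_g|\le2(1+s)\mathcal E(g).\tag{5}$$

Since $S(\hat g)\le S(f)+1/m$, we also have

$$\mathcal E(\hat g)\le(\mu_m-\mu)y_{\hat g}+1/m.\tag{6}$$

The subgraphs of the functions $y_g$ have Vapnik-Chervonenkis dimension at most $V$. Indeed, suppose that they shatter points $(x_i,\theta_i)$. Given a set $I$ of indices, choose $g$ and $g'$ such that $y_g(x_i)>\theta_i$ exactly for $i\in I$, and $y_{g'}(x_i)>\theta_i$ exactly for $i\notin I$. As $y_g(x)$ is a nondecreasing function of $g(x)$, the set $\{g\ge g'\}$ picks out $I$.

For a class of functions $h$ with subgraph dimension at most $V$, $|h|\le1$ and $\mu h^2\le b^2$, the entropy bound [15, Theorem 2.6.7] and the maximal inequality [16, Theorem 2.1] give

$$\mathbf E\sup_h|(\mu_m-\mu)h|\le C\left(b\sqrt{\frac{V\log^{(1)}(1/b)}m}+\frac{V\log^{(1)}(1/b)}m\right).$$

Let $Z(z)=\sup\{|(\mu_m-\mu)y_g|:\mathcal E(g)\le z\}$. By (5), we may apply this bound to $y_g/(2s)$ with $b^2=(1+s)z/(2s^2)$. For $z\ge z_*$ we have $b^{-2}\le2ms^2/V$, and so $\mathbf EZ(z)\le C\sqrt{zz_*}$. By Bousquet's inequality [7], with probability at least $1-e^{-x}$,

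$$Z(z)\le2\mathbf EZ(z)+2\sqrt{\frac{(1+s)zx}m}+\frac{Csx}m.$$

Since $mz_*\ge1+s$, it follows that $\mathbf P\{Z(z)\ge z/4\}\le e^{-z/(Cz_*)}$ for $z\ge Cz_*$. For such $z$, inequality (6) shows that $z/2<\mathcal E(\hat g)\le z$ implies $Z(z)\ge z/4$. Summing over dyadic values of $z$ gives $\mathbf E\,\mathcal E(\hat g)\le Cz_*$. ■

We turn to the theorem. Put $\varepsilon=\sqrt{V/n}$. For $j<r$ we have $\ell_j>1$, and $\ell_{j-1}=e^{\ell_j}\ge2\ell_j$ if also $j\ge2$. Hence $\sum_{j<r}1/\ell_j\le2$, and the subsamples fit in the sample. Moreover, $n_j\ge n/(8\ell_j)$ for $j<r$, and $n_r\ge n/3$. Define

$$f_j=[f]_{q_{j-1},s_j},\qquad T_j=\int|f-f_j|,\qquad D_j=D(f_j,q_j).$$

For every $j$ we have $s_j\le C$ and $\log^{(1)}(n_js_j^2/V)\le6\ell_j$. Lemma 2, applied conditionally on the earlier subsamples, gives

$$\mathbf ED_j\le C\varepsilon^2\ell_j^2\quad(j<r),\qquad\mathbf ED_r\le C\varepsilon^2\ell_r.$$

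Clipping sends each value to the nearest point of the band. By the triangle inequality and Lemma 1,

$$T_{j+1}\le T_j+D_j/s_{j+1}.\tag{7}$$

Therefore $\mathbf ET_r\le\mathbf ET_1+C\varepsilon\sum_{j<r}1/\ell_j\le\mathbf ET_1+C\varepsilon$. Since $\int f_r\le1+T_r$, Lemma 1 also gives

$$\int|q_r-f|\le2T_r+2D_r+2\sqrt{D_r}.$$

Normalization at most doubles the error, and $\varepsilon^2\ell_r\le1$. Thus

$$\mathbf E\left\{\int|\hat f_n-f|\right\}\le4\,\mathbf ET_1+C\varepsilon\sqrt{\ell_r}.$$

In case (i), $T_1=0$. In case (ii), give the preliminary step the index $0$, so that $s_0=\varepsilon^{-1/2}$. Then

$$T_0\le e^{-s_0}+\int_{\{f>e^{s_0}q_*\}}f\le\varepsilon\left(1+\int f\log_+^2\frac f{q_*}\right),$$

while Lemma 2 gives $\mathbf ED_0\le C\varepsilon^{3/2}\log^{(1)}(\varepsilon^{-3})\le C\varepsilon$. Inequality (7) with $j=0$ completes the proof. ■

## 4.2 Proof of Theorem 2

We prove a slightly stronger statement, which will be used again in section 4.4. Put $\Lambda=n^{-1/6}$.

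**Proposition 1.** *There is a universal constant $C_1$ with the following property. Let $r\ge1$ and $1\le v\le\sqrt n$ be integers, with $\log^{(r)}n\ge(2r)^{C_1}$. Then there is a random finite model $\mathcal G$ of step densities on a fixed partition of $[0,1]$, with a distinguished member $f$, such that:*

*(a) Almost surely, its members take values in $[e^{-2\Lambda},e^{2\Lambda}]$, and the class of sets $\{g\ge\lambda g'\}$, with $g,g'\in\mathcal G$ and $\lambda>0$, has Vapnik-Chervonenkis dimension at most $C_1vr\log(2r)$.*

*(b) Every $r$-step estimate based on $n$ observations from $f$ satisfies*

$$\mathbf P\left\{\int|\hat f_n-f|\ge(2r)^{-C_1}\sqrt{v\log^{(r)}n/n}\right\}\ge\frac14.$$

*This remains true if each criterion is replaced by an arbitrary measurable linear order on step densities, and if $\hat f_n$ may be any integrable function.*

Theorem 2 follows by taking $v=\lfloor V/(C_1r\log(2r))\rfloor$. We construct random vectors (Step 1), study a guessing game for them (Step 2), pass to densities (Step 3) and bound the dimension (Step 4). By enlarging $C_1$, we may assume that $n$ exceeds any given universal constant.

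**Step 1.** Let $\eta=1/(10r)$, and let $l$ be the least integer with $(2/3)^l\le\eta/3$. Put

$$M=3^l,\qquad\gamma=\frac\eta{6M^2},\qquad B=\big\lceil2^v\gamma^{-2}\log(3/\eta)\big\rceil.$$

Then $M$, $1/\gamma$ and $2^{-v}B$ are at most $(2r)^C$. Define

$$z_0=\frac{\log^{(r)}n}{100},\qquad K_j=\lceil e^{5z_{j-1}}\rceil,\qquad z_j=M^2K_jz_{j-1},\qquad\sigma_j^2=\frac{vz_j}{M^2n}.$$

For $C_1$ large we have $z_0\ge M^2\ge9$ and $\gamma\ge1/n$. Hence

$$100z_j\le200z_{j-1}^2e^{5z_{j-1}}\le e^{10z_{j-1}}.$$

By induction, $100z_j\le\log^{(r-j)}n$ for $j<r$, and $100z_r\le n^{1/10}$. Consequently, for $j\le r$,

$$M^2\le\log n,\qquad K_j\le n^{1/10},\qquad\sigma_j^2\le n^{-2/5}.\tag{8}$$

On the $M$ vertices of $\{0,1,2\}^l$, draw an edge $i\to i'$ when, at the first coordinate where they differ, $i'$ exceeds $i$ by one modulo 3. This defines a tournament; let $\Gamma$ be its adjacency matrix. A set of vertices with no directed triangle uses at most two values of the first coordinate. By induction on $l$, such a set has at most $2^l$ elements.

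We now define laws $P_0,\dots,P_r$ of finite random vectors. A vector with law $P_j$ has a distinguished $N(0,\sigma_j^2)$ coordinate, its *root*. Under $P_0$ there is no other coordinate. Given $P_{j-1}$, write

$$\sigma=\sigma_j,\qquad\tau=\sigma_{j-1},\qquad K=K_j,\qquad p=1/K,\qquad\rho=1-p.$$

A *state* is a pair $\xi=(c,w)$ of a number and a vector. We write $u$ for the root of $w$, $t=c+u$, and $c+w$ for the vector obtained by adding $c$ to every coordinate. Let $\pi$ be the law of a state in which $c\sim N(0,\sigma^2-\tau^2)$ and $w\sim P_{j-1}$ are independent.

We couple $M$ states, one for each vertex. Let $A=I+\rho\Gamma$ and $\Sigma=\sigma^2(pI+\rho\mathbf 1\mathbf 1^T)$. Since $\|A\|\le M$ and $p\sigma^2=M^2\tau^2$, the matrix $\Sigma-\tau^2AA^T$ is positive semidefinite. Take a centered Gaussian vector $(\zeta_i)$ with this covariance and, independently, i.i.d. variables $u_i\sim N(0,\tau^2)$. Set

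$$t_i=\sum_{i'}A_{ii'}u_{i'}+\zeta_i,\qquad c_i=t_i-u_i.$$

Using fresh randomness, draw each $w_i$ from $P_{j-1}$ conditioned on having root $u_i$. Let $G^*$ be the joint law of the states $\xi_i=(c_i,w_i)$. Each of them has law $\pi$.

For every edge $i\to i'$, the pair $(\xi,\xi')=(\xi_i,\xi_{i'})$ has the same law $G$, with

$$\operatorname{Cov}(t,t')=\rho\sigma^2,\qquad\operatorname{Cov}(t,u')=\rho\tau^2,\qquad\operatorname{Cov}(u,t')=\operatorname{Cov}(u,u')=0.$$

Uncorrelated jointly Gaussian variables are independent. Thus, under $G$,

$$w\text{ is independent of }(c,\xi'),\qquad t-\rho t'\text{ is independent of }\xi'.\tag{9}$$

In particular, the conditional law $G(\cdot\mid\xi)$ of $\xi'$ depends only on $c$.

To define $P_j$, draw $\xi\sim\pi$. For $b=1,\dots,B$, draw $\xi_b'\sim G(\cdot\mid\xi)$, $\xi_b''\sim\pi$, and a label $J_b$ uniform on $\{1,\dots,v\}\times\{1,\dots,K\}$, all conditionally independent given $\xi$. For $k\in\{1,\dots,K\}^v$, define the *decoy*

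$$\xi_{b,k}=(c_{b,k},w_{b,k})=\begin{cases}\xi_b''&\text{if }J_b\in\{(1,k_1),\dots,(v,k_v)\},\\ \xi_b'&\text{otherwise.}\end{cases}$$

The first case has probability $p$, and we then say that the decoy is *redrawn*. Let $P_j$ be the law of the concatenation of $c+w$ and all the vectors $c_{b,k}+w_{b,k}$, with root $t$.

**Step 2.** Let $\tilde P_j=e^{t-\sigma_j^2/2}P_j$, where $t$ is the root. Fix an integer $N$ and a set $\mathcal O\subset\{1,\dots,N\}$ with at most $n$ elements. In *game $j$*, an array is drawn with $N$ independent columns. Those indexed by $\mathcal O$ have law $\tilde P_j$, and the others have law $P_j$. The rows are vectors of $\mathbb R^N$.

A player who knows $\mathcal O$, but not the array, asks $j$ successive questions and may randomize. A question is a measurable linear order on $\mathbb R^N$, and its answer is the smallest row. The player then names $y\in\mathbb R^N$, and wins if $y$ is within $\sigma_0/4$ of the root row in at least $N/2$ coordinates. We claim that

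$$\mathbf P\{\text{the player wins game }j\}\le2/5+j\eta.\tag{10}$$

For $j=0$, each coordinate is guessed with probability at most $1/(2\sqrt{2\pi})<1/5$, and Markov's inequality applies.

Let $j\ge1$, and use bold letters for the collection of a variable over all $N$ columns. In section 4.3 we show that, for every fixed measurable linear order,

$$\mathbf P\{\text{the smallest row equals the smallest decoy row}\}\ge1-\eta.\tag{11}$$

The factor $e^{t-\sigma^2/2}$ is the product of $e^{u-\tau^2/2}$ and a function of $c$. By (9), $\mathbf w$ is therefore an array of game $j-1$, independent of $\mathbf c$ and all the decoys taken together.

A player of game $j-1$ facing $\mathbf w$ can thus generate $\mathbf c$ and the decoys, and imitate any strategy for game $j$. The first question is answered by the smallest decoy row. Each later question is translated by $\mathbf c$ and put to $\mathbf w$; this yields the smallest row of $\mathbf c+\mathbf w$, which is then compared with the decoy rows. The final guess is $y-\mathbf c$. This uses $j-1$ questions, and by (11) the imitation is exact with probability at least $1-\eta$. Induction gives (10). In particular, game $r$ is won with probability at most $1/2$.

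**Step 3.** Divide $[0,1]$ into $N$ equal cells, and draw an array with i.i.d. columns of law $P_r$. A bar denotes truncation to $[-\Lambda,\Lambda]$. To each row $W$ associate the density equal to $e^{\bar W(x)}/Z_W$ on cell $x$, where $Z_W=N^{-1}\sum_xe^{\bar W(x)}$. Let $\mathcal G$ be the set of these densities, and let $f$ correspond to the root row $W_\circ$. All values lie in $[e^{-2\Lambda},e^{2\Lambda}]\subset[1/2,2]$.

Let $x_1,\dots,x_n$ be the cells of the observations. Relative to an array with i.i.d. columns and independent uniform cells, the joint law of the array and $x_1,\dots,x_n$ has density

$$\prod_{i=1}^n\frac{e^{\bar W_\circ(x_i)}}{Z_{W_\circ}}.$$

Keep $n$ fixed and let $N\to\infty$. This density stays bounded, $Z_{W_\circ}$ tends in probability to $Z_\infty=\mathbf Ee^{\bar t}$, and the cells are distinct with probability tending to one. By (8) and the Gaussian tail bound, the law $Z_\infty^{-1}e^{\bar t}P_r$ is within $n^{-2}$ of $\tilde P_r$ in total variation.

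Hence, for large $N$, our experiment is within total variation distance $1/8$ of the following one: choose $n$ distinct cells uniformly, place one uniform observation in each, and draw the array of game $r$ with $\mathcal O=\{x_1,\dots,x_n\}$.

In the latter experiment, an $r$-step estimate defines a player. Rows are ordered through their densities, with ties broken lexicographically. The guess is $y(x)=\log(Z_\infty\hat f_x)$, where $\hat f_x$ is the average of $\hat f_n$ on cell $x$, truncated to $[1/2,2]$.

For large $N$, with probability at least $7/8$ we have both $|\log(Z_\infty/Z_{W_\circ})|\le\sigma_0/8$ and $\bar W_\circ=W_\circ$ on at least three quarters of the cells. If moreover $\int|\hat f_n-f|\le\sigma_0/64$, then $|\hat f_x-f|\le\sigma_0/16$ on at least three quarters of the cells, and there $|\log\hat f_x-\log f|\le\sigma_0/8$. These events together imply a win. Therefore

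$$\mathbf P\left\{\int|\hat f_n-f|\le\frac{\sigma_0}{64}\right\}\le\frac12+\frac18+\frac18=\frac34.$$

Since $\sigma_0^2=v\log^{(r)}n/(100M^2n)$, this proves (b).

**Step 4.** Take $h$ independent columns of law $P_j$, and let $\nu_j$ be the essential supremum of the number of distinct rows. Fix $b$, and let $h_a$ be the number of columns whose label $J_b$ has first coordinate $a$. As $k$ varies, the set of columns in which $\xi_{b,k}$ is redrawn takes at most

$$\prod_{a=1}^v(1+h_a)\le(1+h/v)^v$$

values. Each such set gives at most $\nu_{j-1}$ distinct rows. Thus $\nu_j\le2B(1+h/v)^v\nu_{j-1}$, with $\nu_0=1$.

On $h$ given cells, the set $\{g\ge\lambda g'\}$ is determined by the restrictions of two rows and a threshold. Shattering $h$ points therefore requires

$$2^h\le(h+1)\nu_r^2\le(2B)^{2r}(1+h/v)^{3rv}.$$

As $B\le2^v(2r)^C$, this implies $h/v\le Cr\log(2r)+Cr\log(1+h/v)$. Hence $h\le C_1vr\log(2r)$, which proves (a). ■

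## 4.3 Proof of (11)

We keep the notation of Step 1. Put $e_\lambda(t)=\exp(\lambda t-\lambda^2\sigma^2/2)$, and define

$$\varphi=\frac{e_1-\rho e_\rho}p,\qquad\psi=\frac{\varphi_+}{\int\varphi_+\,\mathrm d\pi}.$$

We have $\int\varphi\,\mathrm d\pi=1$ and $\int e_\lambda e_{\lambda'}\,\mathrm d\pi=e^{\lambda\lambda'\sigma^2}$. Since $(1-\rho^{i+1})/p\le i+1\le2^i$,

$$\int\psi^2\,\mathrm d\pi\le\int\varphi^2\,\mathrm d\pi=\sum_{i\ge0}\frac{\sigma^{2i}}{i!}\left(\frac{1-\rho^{i+1}}p\right)^2\le e^{4\sigma^2}\le1+5\sigma^2.\tag{12}$$

Consider the following probability laws for a pair $(\xi,\xi')$:

$$H=\rho G+p\,\pi\otimes\pi,\qquad Q=e_1(t)\big\{\rho G+p\,\psi(t')\,\pi\otimes\pi\big\}.$$

In a column outside $\mathcal O$, the true state and a given decoy have law $H$. In a column of $\mathcal O$, they have law $Q$ once redrawn decoys are given the weight $\psi$. This weight is chosen to make the two marginals of $Q$ nearly equal.

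**Lemma 3.** *There are probability laws $H^*$ and $Q^*$ for $M$ states such that, on every edge of the tournament, the marginal of $H^*$ is $H$ and the marginal of $Q^*$ is within $n^{-2}$ of $Q$ in total variation.*

*Proof.* For an edge $a$ and a signed measure $R$ on pairs, let $R^a$ be the product of $R$ on the two ends of $a$ and $\pi$ on every other vertex. Put $\kappa=p/\binom M2$ and

$$H^*=(1-p-\kappa)G^*+\kappa\sum_aG^a+\kappa\,\pi^{\otimes M}.$$

Two distinct edges share at most one vertex, so $G^a$ has marginal $\pi\otimes\pi$ on every edge other than $a$. Hence each edge marginal of $H^*$ is $H$.

Let $Q_0$ be the signed measure defined like $Q$, with $\varphi$ in place of $\psi$. Its first marginal is $e_1\pi$. By (9), $\mathbf E_G\{e_1(t)\mid\xi'\}=e_\rho(t')$, so its second marginal is $(\rho e_\rho+p\varphi)\pi=e_1\pi$ as well. Define

$$Q_0^*=H^*+\sum_a(Q_0-H)^a-(M-2)\sum_i\big(e_1(t_i)-1\big)\pi^{\otimes M}.$$

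We compute its marginal on an edge $i\to i'$. The term $H^*$ and the term of this edge together give $Q_0$. Each of the other $M-2$ edges at $i$ contributes $(e_1(t_i)-1)\,\pi\otimes\pi$, and similarly at $i'$. The last sum cancels these contributions, and all remaining terms have marginal zero. Thus every edge marginal of $Q_0^*$ is $Q_0$.

It remains to deal with signs. Expanding the definition,

$$\begin{aligned}Q_0^*={}&(1-p-\kappa)G^*+\sum_{a=(i\to i')}\big[\kappa+\rho(e_1(t_i)-1)\big]G^a\\&+\Big[\kappa+p\sum_{i\to i'}\big(e_1(t_i)\varphi(t_{i'})-1\big)-(M-2)\sum_i\big(e_1(t_i)-1\big)\Big]\pi^{\otimes M}.\end{aligned}$$

Write $\varphi=e_\rho+(e_1-e_\rho)/(1-\rho)$. As $\sigma^2\le\Lambda$, the mean value theorem shows that $|e_1(t)-1|+|\varphi(t)-1|\le C\Lambda$ for $|t|\le\Lambda$. On $\Omega=\{\max_i|t_i|\le\Lambda\}$, every bracket is therefore at least $\kappa-CM^2\Lambda$. By (8), this is positive for large $n$.

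Under each of $G^*$, $G^a$ and $\pi^{\otimes M}$, the variables $t_i$ are $N(0,\sigma^2)$. By (8), $\Omega^c$ has probability at most $2M\exp(-n^{1/15}/2)$ under these laws. Each bracket has $L_2$ norm at most $CM^2$ under the law that it multiplies. By the Cauchy-Schwarz inequality, $|Q_0^*|(\Omega^c)\le n^{-3}$ for large $n$. In the same way, $\int\varphi_-\,\mathrm d\pi\le n^{-3}$, so $Q$ and $Q_0$ differ by at most $Cn^{-3}$ in total variation. We may thus take for $Q^*$ the normalized restriction of $Q_0^*$ to $\Omega$. ■

Now fix a measurable linear order on $\mathbb R^N$. For two collections of $N$ states, write $\boldsymbol\xi'\preceq\boldsymbol\xi$ if the smallest row of $\mathbf c'+\mathbf w'$ is no larger than the smallest row of $\mathbf c+\mathbf w$. Let $\mathbf Q$ be the product law with factor $Q$ in the columns of $\mathcal O$ and $H$ elsewhere. Its first marginal is the law of $\boldsymbol\xi$ in game $j$. Put

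$$\beta(\boldsymbol\xi)=\mathbf Q\{\boldsymbol\xi'\preceq\boldsymbol\xi\mid\boldsymbol\xi\}.$$

**Lemma 4.** $\mathbf P\{\beta(\boldsymbol\xi)<\gamma\}\le2\eta/3$.

*Proof.* Call this probability $\alpha$. Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ with independent columns, using $Q^*$ on $\mathcal O$ and $H^*$ elsewhere. On every edge, the resulting law is within $1/n$ of $\mathbf Q$. Let $E=\{i:\beta(\boldsymbol\xi_i)<\gamma\}$. Every vertex has an outgoing edge, so $\mathbf E|E|\ge M(\alpha-1/n)$.

With probability at least $1-\binom M2(\gamma+1/n)$, no edge $i\to i'$ has both $i\in E$ and $\boldsymbol\xi_{i'}\preceq\boldsymbol\xi_i$. On that event, the smallest row increases strictly along every edge inside $E$. Then $E$ contains no directed triangle, and $|E|\le2^l$. Hence

$$\alpha\le(2/3)^l+M^2(\gamma+1/n)\le2\eta/3.$$

■

**Lemma 5.** *In game $j$, for each $b$,*

$$\mathbf P\{\boldsymbol\xi_{b,k}\preceq\boldsymbol\xi\text{ for some }k\mid\boldsymbol\xi\}\ge2^{-v}\beta(\boldsymbol\xi)^2.$$

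*Proof.* Let $U_k$ be the product of $\psi(t_b'')$ over the columns of $\mathcal O$ in which $\xi_{b,k}$ is redrawn, and let $U=K^{-v}\sum_kU_k$. These variables are independent of $\boldsymbol\xi$. By the definition of $\mathbf Q$, for each $k$,

$$\mathbf E\big\{U_k\mathbf 1_{\{\boldsymbol\xi_{b,k}\preceq\boldsymbol\xi\}}\mid\boldsymbol\xi\big\}=\beta(\boldsymbol\xi).$$

Averaging over $k$ and applying the Cauchy-Schwarz inequality, we obtain

$$\beta(\boldsymbol\xi)^2\le\mathbf E\{U^2\}\ \mathbf P\{\boldsymbol\xi_{b,k}\preceq\boldsymbol\xi\text{ for some }k\mid\boldsymbol\xi\}.$$

Suppose that $k$ and $k'$ agree in $\omega$ coordinates. A given column is redrawn for both with probability $\omega/(vK)$. By (12) and the identity $n\sigma^2/(vK)=z_{j-1}$,

$$\mathbf E\{U_kU_{k'}\}\le\left(1+\frac{5\omega\sigma^2}{vK}\right)^n\le e^{5\omega z_{j-1}}\le K^\omega.$$

For independent uniform $k$ and $k'$, the variable $\omega$ is binomial with parameters $v$ and $1/K$. Therefore $\mathbf E\{U^2\}\le(2-1/K)^v\le2^v$. ■

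Given $\boldsymbol\xi$, the $B$ families of decoys are independent. By Lemmas 4 and 5, the probability that no decoy satisfies $\boldsymbol\xi_{b,k}\preceq\boldsymbol\xi$ is at most

$$2\eta/3+\exp(-B2^{-v}\gamma^2)\le\eta.$$

This is (11). ■

## 4.4 Proof of Theorem 3

We will choose integers $n_i$ with $n_1$ large, $n_{i+1}\ge2n_i$ and $a_{n_i}\le4^{-i}$. Let $(\mathcal G_i,g_i^\circ)$ be independent random models with their distinguished members, given by Proposition 1 for $n=n_i$ and $v=1$. Let $\theta_i$ be a Borel injection from the step densities on the $i$-th partition into $[0,n_i^{-2}]$.

We discard the point $1$ and cover $[0,1)$ by the intervals $I_i=[1-2^{1-i},1-2^{-i})$. Let $\phi_i$ be the increasing affine map from $I_i$ onto $[0,1)$. For $\mathbf g=(g_i)\in\prod_i\mathcal G_i$, define

$$F_{\mathbf g}(x)=\big(1-\theta_i(g_i)\big)\,g_i(\phi_i(x))\prod_{k<i}\big(1+\theta_k(g_k)\big),\qquad x\in I_i.$$

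The masses of the intervals telescope to one, so $F_{\mathbf g}$ is a density. Its values lie in $[1/2,2]$. Let $\mathcal F$ be the set of all $F_{\mathbf g}$, and let $f=F_{\mathbf g^\circ}$. The map $\mathbf g\mapsto F_{\mathbf g}$ is continuous from the product topology to the supremum norm, so $\mathcal F$ is compact.

**Step 1.** Suppose that $\mathbf g$ and $\mathbf g'$ first differ at index $i$. To the right of $I_i$,

$$\left|\log\frac{F_{\mathbf g}}{F_{\mathbf g'}}-\log\frac{1+\theta_i(g_i)}{1+\theta_i(g_i')}\right|\le Cn_{i+1}^{-1/6}.$$

The model $\mathcal G_i$ is finite and $\theta_i$ is injective. We can therefore choose $n_{i+1}$ so large that, with probability at least $1-2^{-i}/10$, the function $F_{\mathbf g}-F_{\mathbf g'}$ has constant sign to the right of $I_i$ for all such pairs. Let $\Omega_0$ be the event that this holds for every $i$ and that every $\mathcal G_i$ satisfies (a). Then $\mathbf P\{\Omega_0\}\ge9/10$.

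On $\Omega_0$, the set $\{F_{\mathbf g}\ge F_{\mathbf g'}\}$ contains everything to the left of $I_i$, and all or nothing to its right. It meets $I_i$ in a copy of a set $\{g_i\ge\lambda g_i'\}$. From three points in different intervals, no such set picks out only the middle one. A shattered set therefore meets at most two intervals, and (a) gives $V(\mathcal F)\le2C_1r\log(2r)$.

**Step 2.** Fix $i$, put $n=n_i$, and condition on $(\mathcal G_k,g_k^\circ)$ for all $k\ne i$. We turn $\hat f_n$ into an $r$-step estimate of $g_i^\circ$.

A sample from $g_i^\circ$ lets us simulate a sample from the version of $f$ in which $\theta_i$ is replaced by zero. Its law is within $1/n$ in total variation of that of a sample from $f$. A minimization over $\mathcal F$ is carried out by one question to $\mathcal G_i$: rank each $g$ by the best $F_{\mathbf g}$ whose $i$-th component is $g$. This best element exists by continuity and compactness, and the ranking is a linear order that does not involve $\mathcal G_i$. Finally, return

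$$\hat g=\frac{\hat f_n\circ\phi_i^{-1}}{\prod_{k<i}(1+\theta_k(g_k^\circ))}.$$

Restricting the error to $I_i$ shows that

$$\int|\hat f_n-f|\ge2^{-i}\left(\int|\hat g-g_i^\circ|-n^{-2}\right).$$

By (b), there is a constant $c_r>0$, depending only on $r$, such that the event

$$\int|\hat f_{n_i}-f|\ge c_r2^{-i}\sqrt{\log^{(r)}n_i/n_i}$$

has probability at least $1/4-1/n_i\ge1/5$. Let $p_i$ be its conditional probability given all the pairs $(\mathcal G_k,g_k^\circ)$. Fatou's lemma gives $\mathbf E\{\limsup_ip_i\}\ge1/5$, so some realization in $\Omega_0$ has $\limsup_ip_i>0$. For this realization, the ratio in Theorem 3 is at least $c_r2^ip_i$ at $n=n_i$, and is therefore unbounded. ■
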